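# Counting Votes Is Optimal: Prior-Agnostic Forecast Aggregation with Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In prior-agnostic forecast aggregation, experts receive conditionally independent signals about the latent probability of an event, and the aggregator does not know which values this probability can take. Chen, Peng and Tang (2026) introduced the problem and bounded its minimax regret for two experts and two latent states. We solve it for large heterogeneous crowds and arbitrary state spaces. We assume that each expert's marginal forecast distribution is known and that higher states produce stochastically higher forecasts.

The optimal rule is a vote share: the fraction of a suitable committee whose forecasts exceed a threshold. For every crowd, the minimax regret converges to

$$\max_{\tau\in[0,1]}\ \inf_i\ \mathbb E\big[\min\{(1-\tau)x_i,\ \tau(1-x_i)\}\big],$$

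where $x_i$ is the forecast of expert $i$. Four latent states already force this regret. For two states we obtain a different exact formula, whose worst case is $1/16$. For three states we obtain a third, when forecasts can approach both $0$ and $1$. Finally, for identical experts with monotone likelihood ratios, knowing the joint forecast distribution lowers the worst case over all state spaces from $1/4$ to exactly $1/16$.

## 1 Introduction

A lender asks a hundred analysts how likely a firm is to default. None of them observes the default. Each sees some evidence about the firm's condition, and that condition determines a default probability. The lender has every analyst's past forecasts. She has no model of the conditions a firm can be in, or of the risk attached to each. What should she do with the hundred numbers?

If the analysts' signals were independent given the default itself, the answer would be simple. Past forecasts reveal the base rate, Bayes' rule combines the reports, and a large crowd reveals the outcome. But the signals are independent only given the firm's condition. A hundred mildly pessimistic reports could be a hundred weak indications of certain default. They could equally be a hundred accurate readings of a mild risk.

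Chen, Peng and Tang (2026) formalized this difficulty by making the state an unknown latent probability. They treat two experts and a latent probability with two possible values. We ask what can be guaranteed when there are many experts and the latent probability has an arbitrary distribution.

Conditional independence alone says little about such environments, because a rich state can encode the whole signal profile. We therefore keep a property that every two-state environment has automatically: a higher state makes each expert's report stochastically higher. We call these environments *monotone*. They include all signals with monotone likelihood ratios, under any prior on $[0,1]$.

### 1.1 Our Contributions

Our main result is the exact large-crowd minimax regret for arbitrary state spaces, as a function of the experts' marginals. Let

$$B(\tau)=\inf_i\mathbb E\big[\min\{(1-\tau)x_i,\tau(1-x_i)\}\big].$$

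The minimax regret converges to $\max_\tau B(\tau)$ (Theorems 3.2 and 3.5). The upper bound has a finite-sample form: a committee of size $n$ comes within a factor $1+1/n$ of the corresponding finite-panel quantity. The lower bound holds against every aggregation function and uses only four states.

When the experts share a marginal, the optimal rule is easy to state. Choose a threshold that an expert's forecast exceeds with probability equal to the base rate, and report the fraction of forecasts above it. If the marginal is symmetric about $1/2$, the rule reports the fraction of experts who consider the event more likely than not. Its limiting worst-case regret is then $\frac14-\frac12\mathbb E|x_i-\frac12|$. Following one expert gives $\frac14-\mathbb E(x_i-\frac12)^2$. So for weakly informed experts, the crowd turns a second-order gain over the constant forecast into a first-order gain, and no use of the forecasts' magnitudes guarantees more.

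We next determine what smaller state spaces change. With two states we give the minimax regret up to an explicit vanishing error (Theorem 4.1). Its worst case is $1/16$, attained by moving a distance $1/4$ from the base rate in the direction the crowd leans. With three states we give the exact limit when forecasts can approach both $0$ and $1$ (Theorem 4.2). The worst case over crowds is already $1/4$ for three states (Proposition 4.3). Thus the two-state assumption has real force, whereas any bound of four or more on the number of states has none.

Finally, suppose the experts are identical, their signals have monotone likelihood ratios, and the joint distribution of their forecasts is known. The worst-case regret at base rate $\mu$ is then exactly $\mu(1-\mu)/4$, with no restriction on the state space (Theorem 5.1).

| State space | Limiting minimax regret | Reports uniform on $(0,1)$ | Reports uniform on $\{0.4,0.6\}$ | Supremum over crowds |
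|---|---|---|---|---|
| Known to be $\{0,1\}$ | $0$ (Bayes' rule) | $0$ | $0$ | $0$ |
| Two unknown states | solution of (8) | $0$ | $0.04$ | $1/16$ |
| Three unknown states | $\max_\tau \frac{B(\tau)}{(\sqrt\tau+\sqrt{1-\tau})^2}$ † | $1/16$ | $0.2$ | $1/4$ |
| Four or more, or unrestricted | $\max_\tau B(\tau)$ | $1/8$ | $0.2$ | $1/4$ |

*Table 1. Large crowds with known marginals. † When forecasts can approach both $0$ and $1$.*

These values are limits in the number of experts, and they do not settle the two-expert problem. We also leave open the general three-state formula when forecasts stay away from $0$ or $1$.

### 1.2 Related Work

Arieli, Babichenko and Smorodinsky (2018) introduced the regret criterion for the state space $\{0,1\}$. They showed that, with an unknown prior, no rule for many conditionally independent experts asymptotically beats the constant $1/2$. Their proof uses a chain of environments in which the high state of one imitates the low state of the next. We borrow this device and build chains that preserve every expert's prescribed marginal. Guo et al. (2025) compute nearly optimal two-expert rules for the same state space. The closest work is Chen, Peng and Tang (2026). For two experts, two unknown states and known marginals, they place the worst-case regret between $0.022542$ and a numerically computed $0.022763$.

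Another line of work fixes the marginals and allows arbitrary correlation. De Oliveira, Ishii and Lin (2026) show that the best payoff guarantee for a binary outcome is that of the Blackwell supremum of the sources. In their setting, many identical experts are worth no more than one. Arieli, Babichenko, Talgam-Cohen and Zabarnyi (2025) show that following a random expert is robustly optimal for binary decisions with many symmetric experts. A vote share is the probability that such a random expert says yes. We show that, under monotonicity, this number is itself the optimal probability forecast.

Neyman and Roughgarden (2022) obtain many-expert guarantees under a substitutes condition. Guo, Li and Mu (2026) study max-min payoffs when the joint forecast distribution is known. Neither considers a monotone latent state.

Several of our ingredients are classical. Monotone latent variables are standard in information economics and psychometrics (Milgrom 1981; Holland and Rosenbaum 1986). The curve $B$ is built from the elementary decision losses of Schervish (1989). Our two-state rule compares the crowd's average with its expectation, in the spirit of Prelec, Seung and McCoy (2017).

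## 2 Preliminary

A state $\theta\in[0,1]$ is drawn from a prior with mean $\mu\in(0,1)$. The prior is arbitrary, and its support $\Theta$ is the *state space*. Given $\theta$, the outcome $\omega\in\{0,1\}$ is Bernoulli with mean $\theta$.

**Information structure.** Experts $i=1,2,\dots$ receive signals $s_i$. The variables $\omega,s_1,s_2,\dots$ are independent given $\theta$. Expert $i$ reports $x_i=\mathbb E[\theta\mid s_i]$, so that

$$\mathbb E[\theta\mid x_i]=x_i. \tag{1}$$

The distribution $P_i$ of $x_i$ is the expert's *marginal*. It has mean $\mu$. An *environment* $\pi$ consists of the prior and the signal distributions.

An environment is *monotone* if, for every $i$, the conditional distribution of $x_i$ given $\theta$ is nondecreasing in $\theta$ in the sense of first-order stochastic dominance. Signals with monotone likelihood ratios (MLR) give monotone environments (Milgrom 1981). All our lower bounds use MLR signals, so restricting to them changes none of the limiting values.

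**Aggregation and loss.** The aggregator knows the marginals $\mathbf P=(P_i)$ and sees the first $N$ reports. She uses a function $f:[0,1]^N\to[0,1]$. The omniscient benchmark knows the environment and the signals, and forecasts $Y_N=\mathbb E[\theta\mid s_1,\dots,s_N]$. The regret is

$$L_N(f\mid\pi)=\mathbb E(f-\omega)^2-\mathbb E(Y_N-\omega)^2 .$$

**The minimax problem for a crowd.** Let $\Pi_k(\mathbf P)$ be the set of monotone environments with marginals $\mathbf P$ and at most $k$ states. Here $k=\infty$ means no restriction. Define

$$R_{k,N}(\mathbf P)=\inf_f\ \sup_{\pi\in\Pi_k(\mathbf P)}L_N(f\mid\pi).$$

**Definition 2.1 (Crowd).** A *crowd* is a sequence of distributions $P_1,P_2,\dots$ on the open interval $(0,1)$, with common mean $\mu$ and not all point masses, such that every $P_i$ is the weak limit of a subsequence.

In words, nobody is ever certain, somebody is informed, and everybody has many peers with nearly the same marginal. Finitely many marginals, each repeated infinitely often, satisfy the last condition. So, almost surely, do independent draws from any population of marginals. Experts with equal marginals need not have equal signal structures.

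Write $\underline x$ and $\overline x$ for the infimum and supremum of the union of the supports of the $P_i$. For a crowd, $\underline x<\mu<\overline x$.

**The error curve.** For $\tau\in[0,1]$, let

$$\kappa_\tau(x)=\min\{(1-\tau)x,\ \tau(1-x)\},\qquad B_i(\tau)=\int\kappa_\tau\,dP_i,\qquad B(\tau)=\inf_iB_i(\tau).$$

Thus $B_i(\tau)$ is expert $i$'s expected cost when a false yes costs $\tau$ and a false no costs $1-\tau$. These curves are $1$-Lipschitz and vanish at $0$ and $1$. Put $V=\max_\tau B(\tau)$.

**The expected loss simplification.** We use two standard facts, proved in Appendix A.

**Lemma 2.2.** $L_N(f\mid\pi)=\mathbb E(f-Y_N)^2=\mathbb E(f-\theta)^2-\mathbb E(Y_N-\theta)^2$.

**Lemma 2.3.** Consider a monotone environment with finitely many states. Suppose that for every two adjacent states $y<y'$,

$$\limsup_{i\to\infty}\big(\mathbb E[x_i\mid\theta=y']-\mathbb E[x_i\mid\theta=y]\big)>0 .$$

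Then $\mathbb E(Y_N-\theta)^2\to0$.

## 3 An Optimal Aggregation Strategy for Arbitrary State Spaces

### 3.1 A Vote-Share Aggregation Function

**Definition 3.1 (Vote share).** A *vote share of size $n$* is a function

$$f(x_1,\dots,x_N)=\sum_{i=1}^N w_i\,v_i(x_i),$$

where $0\le w_i\le 1/n$, $\sum_iw_i=1$, and each $v_i:[0,1]\to[0,1]$ is nondecreasing. Its false-positive and false-negative masses are

$$\mathrm{FP}(f)=\sum_iw_i\int(1-x)v_i(x)\,dP_i,\qquad \mathrm{FN}(f)=\sum_iw_i\int x\,(1-v_i(x))\,dP_i .$$

It is *balanced* if $\mathrm{FP}(f)=\mathrm{FN}(f)$.

Both masses depend only on the marginals, so no outcome data are needed to compute them. Their difference is $\mathbb Ef-\mu$. A convex combination of vote shares of size $n$ is again a vote share of size $n$.

**Why balance removes the need to know $\Theta$.** Suppose that every state is close to $0$ or to $1$, and let $q=\mathbb E[f\mid\theta]$. By monotonicity there is a cutoff $c$ with $q\le c$ in the low states and $q\ge c$ in the high states. The squared error is then about $q^2\le cq$ in a low state and $(1-q)^2\le(1-c)(1-q)$ in a high state. The total is at most about $c\,\mathrm{FP}+(1-c)\,\mathrm{FN}$. The aggregator does not know $c$, but for a balanced rule it does not matter. Lemma 3.3 below extends this bound to all state spaces.

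### 3.2 Matching Regret Bounds

**Upper bound analysis.** For $n\le N$, let $B^{n,N}(\tau)$ be the average of the $n$ smallest numbers among $B_1(\tau),\dots,B_N(\tau)$. A set of $n$ experts attaining this average is a *best committee at $\tau$*.

**Theorem 3.2.** For any marginals and any $n\le N$, there is a balanced vote share $f^*$ such that, in every monotone environment with these marginals,

$$L_N(f^*\mid\pi)\le\Big(1+\frac1n\Big)\max_\tau B^{n,N}(\tau).$$

It is a convex combination of two threshold votes by best committees at a maximizer $\tau^*$ of $B^{n,N}$. For every crowd, $\limsup_NR_{\infty,N}(\mathbf P)\le V$.

We first bound the regret of any vote share by its two error masses. We then choose the committee and threshold.

**Lemma 3.3.** If $q\in[0,1]$ is a nondecreasing function of $\theta$, then

$$\mathbb E(q-\theta)^2\le\max\big\{\mathbb E[q(1-\theta)],\ \mathbb E[\theta(1-q)]\big\}.$$

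*Proof.* Replacing $(\theta,q)$ by $(1-\theta,1-q)$ if necessary, assume $\mathbb Eq\le\mathbb E\theta=\mu$. Write $\theta$, and hence $q$, as a nondecreasing function of a uniform variable $U$. Let $I=\mathbf 1\{U>1-\mu\}$.

Let $y\in[0,1]$ be any nondecreasing function of $U$ with $\mathbb Ey\le\mu$, and let $y_*$ be its value at $1-\mu$. The quantities $y-y_*$ and $I-y$ are both nonnegative when $I=1$ and both nonpositive when $I=0$. Therefore

$$\mathbb E[y(I-y)]\ge y_*\,\mathbb E[I-y]\ge0. \tag{2}$$

Apply (2) to $\theta$ and to $q$, and note that $(I-\theta)(I-q)\ge0$. Adding the three inequalities gives

$$0\le\mathbb E\big[\theta(I-\theta)+q(I-q)+(I-\theta)(I-q)\big]=\mathbb E\big[I-\theta^2-q^2+\theta q\big].$$

Since $\mathbb EI=\mathbb E\theta$, the right side equals $\mathbb E[\theta(1-q)]-\mathbb E(q-\theta)^2$. ∎

**Lemma 3.4.** In a monotone environment, every vote share $f$ of size $n$ satisfies

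$$\mathbb E(f-\theta)^2\le\Big(1+\frac1n\Big)\max\{\mathrm{FP}(f),\mathrm{FN}(f)\}.$$

*Proof.* Let $q_i=\mathbb E[v_i(x_i)\mid\theta]$ and $q=\sum_iw_iq_i$. Then $q$ is nondecreasing in $\theta$. By (1), $\mathbb E[q(1-\theta)]=\mathrm{FP}$ and $\mathbb E[\theta(1-q)]=\mathrm{FN}$. Conditional independence and Jensen's inequality give

$$\operatorname{Var}(f\mid\theta)\le\sum_iw_i^2q_i(1-q_i)\le\frac{q(1-q)}n .$$

Also, $(q-\theta)^2+q(1-q)\le q(1-\theta)+\theta(1-q)$, because $\theta^2\le\theta$. Hence

$$\mathbb E(f-\theta)^2\le\Big(1-\frac1n\Big)\mathbb E(q-\theta)^2+\frac{\mathrm{FP}+\mathrm{FN}}n .$$

Lemma 3.3 completes the proof. ∎

*Proof of Theorem 3.2.* For a vote share $f$ of size $n$, define the line $\ell_f(\tau)=\tau\,\mathrm{FP}(f)+(1-\tau)\,\mathrm{FN}(f)$. For all $v\in[0,1]$ we have $\tau(1-x)v+(1-\tau)x(1-v)\ge\kappa_\tau(x)$. Therefore

$$\ell_f(\tau)\ge\sum_iw_iB_i(\tau)\ge B^{n,N}(\tau).$$

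Equality holds if $f$ weights a best committee at $\tau$ equally and each member votes yes above $\tau$ and no below it.

Choose a maximizer $\tau^*\in(0,1)$ of $B^{n,N}$. Take $\tau_j\uparrow\tau^*$ along which one committee $C^-$ is best, and let $f_j=\frac1n\sum_{i\in C^-}\mathbf 1\{x_i>\tau_j\}$. Then

$$\ell_{f_j}(\tau_j)=B^{n,N}(\tau_j)\le B^{n,N}(\tau^*)\le\ell_{f_j}(\tau^*),$$

so $\ell_{f_j}$ has nonnegative slope. Pass to the limit, and argue in the same way from the right. We obtain

$$f^-=\frac1n\sum_{i\in C^-}\mathbf 1\{x_i\ge\tau^*\},\qquad f^+=\frac1n\sum_{i\in C^+}\mathbf 1\{x_i>\tau^*\},$$

where $C^-$ and $C^+$ are best at $\tau^*$ by continuity. Both lines take the value $B^{n,N}(\tau^*)$ at $\tau^*$. The first has nonnegative slope and the second has nonpositive slope. Some convex combination $f^*$ therefore has slope zero, which means

$$\mathrm{FP}(f^*)=\mathrm{FN}(f^*)=B^{n,N}(\tau^*).$$

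Lemmas 2.2 and 3.4 give the regret bound.

For a crowd, each $B_i(\tau)$ is approached by infinitely many $B_j(\tau)$, because $\kappa_\tau$ is continuous. So for fixed $n$, the curves $B^{n,N}$ decrease to $B$ as $N\to\infty$. The convergence is uniform by Dini's theorem. Thus $\limsup_NR_{\infty,N}\le(1+1/n)V$ for every $n$. ∎

**Experts with a common marginal.** Suppose all $P_i$ have quantile function $F^{-1}$, and take $n=N$. Let each expert vote yes on the top $\mu$-fraction of this distribution, with a fractional vote at the threshold if needed. This rule is balanced, and its horizontal line lies above $B$ and touches it at the threshold. Hence

$$V=\int_0^{1-\mu}F^{-1}(u)\,du,$$

and the rule has regret at most $(1+1/N)V$ for every $N$.

For example, let reports be uniform on $\{\frac12-\sigma,\frac12+\sigma\}$. Then $V=\frac14-\frac\sigma2$. The average report has covariance $\sigma^2$ with $\theta$, so its limiting regret is at least $\frac14-2\sigma^2$ even when $\Theta=\{0,1\}$.

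**Lower bound analysis.** No aggregation function improves on the vote share.

**Theorem 3.5.** For every crowd, $\liminf_NR_{4,N}(\mathbf P)\ge V$. Consequently,

$$\lim_{N\to\infty}R_{k,N}(\mathbf P)=\max_\tau B(\tau)\qquad\text{for all }4\le k\le\infty .$$

The adversary uses one state near $0$ and one near $1$, under which the report distributions are almost equal. The omniscient benchmark can tell them apart because it knows exactly where they lie. Two further states, $0$ and $1$, restore the prescribed marginals.

The relevant report distributions are

$$Q_{i,\tau}(dx)=\frac{\kappa_\tau(x)}{B_i(\tau)}\,P_i(dx).$$

The next lemma shows how much probability the adversary can place on them.

**Lemma 3.6.** Fix a crowd. Let $0<\theta_1<\dots<\theta_r<1$, and let $\underline x<\tau_1<\dots<\tau_r<\overline x$ with all $B(\tau_j)>0$. Suppose that $\lambda_1,\dots,\lambda_r>0$ satisfy

$$\sum_j\frac{\lambda_j\theta_j(1-\tau_j)}{B(\tau_j)}<1,\qquad \sum_j\frac{\lambda_j(1-\theta_j)\tau_j}{B(\tau_j)}<1. \tag{3}$$

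Then there is an MLR environment with marginals $\mathbf P$ and state space $\{0,\theta_1,\dots,\theta_r,1\}$ in which:

- state $\theta_j$ has probability $\lambda_j$;
- in state $\theta_j$, expert $i$'s report has distribution $Q_{i,\tau_j}$;
- $\mathbb E(Y_N-\theta)^2\to0$.

*Proof.* Put $\theta_0=0$ and $\theta_{r+1}=1$. For expert $i$, define functions on $(0,1)$ by

$$d_j=\frac{\lambda_j\kappa_{\tau_j}}{B_i(\tau_j)}\quad(1\le j\le r),\qquad d_{r+1}=x-\sum_{j=1}^r\theta_jd_j,\qquad d_0=1-x-\sum_{j=1}^r(1-\theta_j)d_j .$$

*Step 1: the marginals.* We have $\kappa_\tau\le(1-\tau)x$, $\kappa_\tau\le\tau(1-x)$ and $B_i\ge B$. So (3) makes every $d_j$ positive. Moreover,

$$\sum_{j=0}^{r+1}d_j(x)=1,\qquad\sum_{j=0}^{r+1}\theta_jd_j(x)=x. \tag{4}$$

The integrals of $d_j$ (for $1\le j\le r$), $d_{r+1}$ and $d_0$ against $P_i$ are $\lambda_j$, $\mu-\sum\lambda_j\theta_j$ and $1-\mu-\sum\lambda_j(1-\theta_j)$. They do not depend on $i$, and we take them as the prior.

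In state $\theta_j$, draw the signals independently, with expert $i$'s distribution proportional to $d_j\,dP_i$. By (4), the signal has marginal $P_i$ and equals the posterior mean it induces. So each report equals the signal.

*Step 2: likelihood ratios.* For $\tau<\tau'$, the continuous function $\kappa_{\tau'}/\kappa_\tau$ is constant below $\tau$ and above $\tau'$. Between them it equals $\frac{(1-\tau')x}{\tau(1-x)}$. Hence, for $1\le j<r$, the ratio $d_{j+1}/d_j$ is nondecreasing, and strictly increasing on $[\tau_j,\tau_{j+1}]$.

Next,

$$\frac{d_{r+1}}{d_r}=\frac{x}{d_r}-\sum_{j=1}^r\theta_j\frac{d_j}{d_r}.$$

The first term is a positive multiple of $\max\{\frac1{1-\tau_r},\frac{x}{\tau_r(1-x)}\}$, and each $d_j/d_r$ is nonincreasing. So this ratio is nondecreasing, and strictly increasing on $[\tau_r,1)$. Symmetrically, $d_0/d_1$ is nonincreasing, and strictly decreasing on $(0,\tau_1]$. This proves MLR.

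*Step 3: the benchmark learns the state.* Fix two adjacent states. By Step 2, their likelihood ratio is strictly increasing near some point $t\in(\underline x,\overline x)$, and $t$ does not depend on the expert. Since all marginals have mean $\mu$, some $P_i$ puts mass on both sides of $t$.

For this expert the likelihood ratio is nondecreasing and not almost surely constant. Its covariance with the report in the lower state is therefore positive. That covariance is the gap between the two conditional mean reports.

The gap is a weakly continuous function of $P_i$. By the definition of a crowd, infinitely many experts have at least half this gap. Lemma 2.3 applies. ∎

We also use an elementary bound. If a forecast $z$ must serve two states $y,y'$ with weights $w,w'>0$, then

$$w(z-y)^2+w'(z-y')^2\ge\frac{(y-y')^2}{1/w+1/w'}. \tag{5}$$

*Proof of Theorem 3.5.* Assume $V>0$. We have $B(\tau)=\tau(1-\mu)$ for $\tau\le\underline x$ and $B(\tau)=(1-\tau)\mu$ for $\tau\ge\overline x$. So $V$ is the supremum of $B$ on $(\underline x,\overline x)$.

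Fix $\tau$ in this interval with $B(\tau)>0$. Fix also $\gamma\in(0,1)$ and an integer $K\ge2$. Set

$$\lambda_L=\frac{\gamma B(\tau)}{\tau},\qquad\lambda_H=\frac{\gamma B(\tau)}{1-\tau}. \tag{6}$$

Choose a small $\varepsilon>0$ and points $t_0<\dots<t_K$ close to $\tau$. For $j=1,\dots,K$, let $\pi^j$ be the environment of Lemma 3.6 with the following interior states.

| State | Probability | Report distribution of expert $i$ |
|---|---|---|
| $\varepsilon$ | $\lambda_L$ | $Q_{i,t_{j-1}}$ |
| $1-\varepsilon$ | $\lambda_H$ | $Q_{i,t_j}$ |

*Table 2. The interior states of $\pi^j$.*

Both sums in (3) tend to $\gamma<1$ as $\varepsilon\to0$ and all $t_j\to\tau$. So these environments exist and belong to $\Pi_4(\mathbf P)$.

Draw $j$ uniformly. For each $j<K$, state $1-\varepsilon$ of $\pi^j$ and state $\varepsilon$ of $\pi^{j+1}$ induce the same distribution of the entire report profile. Apply (5) to these $K-1$ disjoint pairs. Since $1/\lambda_L+1/\lambda_H=1/(\gamma B(\tau))$, every $f$ satisfies

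$$\frac1K\sum_{j=1}^K\mathbb E_{\pi^j}(f-\theta)^2\ge\Big(1-\frac1K\Big)(1-2\varepsilon)^2\,\gamma B(\tau).$$

The benchmark's error tends to zero in each of the $K$ environments. By Lemma 2.2, the right side is a lower bound on $\liminf_NR_{4,N}$. Let $\varepsilon\to0$, $K\to\infty$ and $\gamma\to1$, and take the supremum over $\tau$.

The last claim follows from Theorem 3.2, because $R_{k,N}$ is nondecreasing in $k$. ∎

## 4 Two-State and Three-State Information Structures

### 4.1 Two-State Information Structures

Write the two states as $\mu-a$ and $\mu+b$. The high state has probability $a/(a+b)$. By (1), expert $i$'s report has the following densities with respect to $P_i$:

$$1+\frac{x-\mu}{a}\ \text{ in the high state},\qquad 1-\frac{x-\mu}{b}\ \text{ in the low state}. \tag{7}$$

These formulas define an environment with marginals $\mathbf P$ exactly when $a\in[\mu-\underline x,\mu]$ and $b\in[\overline x-\mu,1-\mu]$. Every such environment is monotone.

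By (7), the reports depend on the value of the state that did *not* occur. A large crowd shows whether the state is high, but it need not show how high.

For $W\ge0$, let

$$g(W)=\min\Big\{1-\mu,\sqrt{W+(\overline x-\mu)(1-\mu)}\Big\},\qquad h(W)=\min\Big\{\mu,\sqrt{W+(\mu-\underline x)\mu}\Big\}.$$

Define $V_2$ as the solution of

$$W=\mu\big(1-\mu-g(W)\big)^2+(1-\mu)\big(\mu-h(W)\big)^2. \tag{8}$$

There is exactly one solution, because the right side is continuous, nonnegative and nonincreasing in $W$. Finally, let $D_N=\sum_{i\le N}\operatorname{Var}(x_i)$. For a crowd, $D_N\to\infty$.

**Theorem 4.1.** For every crowd and every $N$ with $D_N>0$,

$$|R_{2,N}(\mathbf P)-V_2|\le1/D_N .$$

The upper bound is achieved by forecasting $\mu+g(V_2)$ if the average report exceeds $\mu$, and $\mu-h(V_2)$ otherwise.

The supremum of $V_2$ over crowds is $1/16$. Forecasting $\mu\pm\frac14$ instead, clipped to $[0,1]$, requires only $\mu$ and has regret at most $\frac1{16}+1/D_N$.

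*Proof.* Write $W=V_2$, $g=g(W)$ and $h=h(W)$.

**Finding the direction.** Let $T=\sum_{i\le N}(x_i-\mu)$. By (7), in the high state $T$ has mean $D_N/a$. Its variance there is at most $D_N(1+b/a)\le D_N/a$. Chebyshev's inequality gives $\Pr[T\le0\mid\text{high}]\le a/D_N$, and the low state is symmetric. So the sign of $T$ is wrong with probability at most $1/D_N$. In particular, $\mathbb E(Y_N-\theta)^2\le1/D_N$.

**Upper bound.** Put $c=\big((1-\mu-g)^2-W\big)/(1-\mu)$. Equation (8) says that $\big((\mu-h)^2-W\big)/\mu=-c$.

The monic quadratic $b\mapsto(b-g)^2-W-cb$ has the root $1-\mu$. Its other root is $(g^2-W)/(1-\mu)$, which is at most $\overline x-\mu$. The same reasoning applies to $a$. So for all feasible $a$ and $b$,

$$(b-g)^2\le W+cb,\qquad(a-h)^2\le W-ca. \tag{9}$$

With the correct direction, the mean squared error is therefore

$$\frac{a(b-g)^2+b(a-h)^2}{a+b}\le W. \tag{10}$$

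Wrong directions add at most $1/D_N$.

**Lower bound.** There is a distribution $\rho_+$ with mean $g$, supported on feasible values of $b$ at which (9) is an equality. If $g=1-\mu$, take the point mass there. Otherwise the two roots above are exactly $\overline x-\mu$ and $1-\mu$, and $g$ lies between them. Define $\rho_-$ for $a$ in the same way, with mean $h$.

Let the adversary choose $(a,b)$ with probability $(a+b)\rho_-(a)\rho_+(b)/(g+h)$. The probability of $(a,b)$ together with the high state is then $a\rho_-(a)\rho_+(b)/(g+h)$. In the high state, the reports depend only on $a$. So given the reports and the fact that the state is high, $b$ has distribution $\rho_+$, and the best forecast is $\mu+g$. Likewise, the best forecast in the low state is $\mu-h$.

Equality holds in (10) on the adversary's support. Hence even an aggregator who is told the direction has mean squared error at least $W$. Lemma 2.2 gives $R_{2,N}\ge W-1/D_N$.

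**The worst case.** With $\frac14$ in place of $g$ and $h$, the left side of (10) equals

$$\frac1{16}+ab-\frac{ab}{a+b}\le\frac1{16},$$

since $a+b\le1$. Clipping only reduces the error. This proves the guarantee for $\mu\pm\frac14$, and letting $N\to\infty$ gives $V_2\le\frac1{16}$. For reports uniform on $\{\frac12\pm\sigma\}$, equation (8) gives $V_2=\frac14(\frac12-\sigma)^2$. This tends to $\frac1{16}$ as $\sigma\to0$. ∎

By (8), $V_2=0$ exactly when $\underline x=0$ and $\overline x=1$. This is the unbounded-beliefs condition of Smith and Sørensen (2000).

### 4.2 Three-State Information Structures

With a third state, unbounded beliefs no longer guarantee vanishing regret.

**Theorem 4.2.** For every crowd with $\underline x=0$ and $\overline x=1$,

$$\lim_{N\to\infty}R_{3,N}(\mathbf P)=V_3:=\max_{\tau\in[0,1]}\frac{B(\tau)}{(\sqrt\tau+\sqrt{1-\tau})^2}.$$

*Proof.* **Lower bound.** Fix $\tau$ with $B(\tau)>0$ and $\gamma\in(0,1)$, and define $\lambda_L,\lambda_H$ by (6). Apply Lemma 3.6 twice, with $r=1$ and $\tau_1=\tau$. In the first environment the interior state is $\varepsilon$ and has probability $\lambda_L$. In the second it is $1-\varepsilon$ and has probability $\lambda_H$. Condition (3) holds for small $\varepsilon$.

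The two interior states induce the same report distribution. Mix the environments with probabilities proportional to $\sqrt\tau$ and $\sqrt{1-\tau}$. By (5), every rule has mean squared error at least

$$\frac{(1-2\varepsilon)^2\,\gamma B(\tau)}{(\sqrt\tau+\sqrt{1-\tau})^2}.$$

The benchmark's error vanishes as $N\to\infty$. Let $\varepsilon\to0$ and $\gamma\to1$, and maximize over $\tau$.

**Upper bound.** Since $\underline x=0$ and $\overline x=1$, the states are $0$, $1$ and at most one interior value. Fix $\eta\in(0,1)$.

*Step 1: choosing tests.* A *test* is a triple $(v,\alpha,\beta)$, with $v:[0,1]\to[0,1]$ continuous and nondecreasing, such that some expert $i$ satisfies

$$\int(1-x)v\,dP_i<\alpha,\qquad\int x(1-v)\,dP_i<\beta. \tag{11}$$

For each $\tau$, approximating $\mathbf 1\{x>\tau\}$ by continuous functions gives a test with $\tau\alpha+(1-\tau)\beta<B(\tau)+\eta$. This inequality persists near $\tau$. By compactness there is a finite family of tests with

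$$\min_m\{\tau\alpha_m+(1-\tau)\beta_m\}\le B(\tau)+\eta\qquad\text{for all }\tau\in[0,1]. \tag{12}$$

We add two more tests. The first has $v_L(x)=\min\{1,x/\eta\}$ and uses an expert with $P_i(x<\eta)>0$. For this expert, $\int x(1-v_L)\,dP_i<\eta\int(1-v_L)\,dP_i$. We choose $\beta_L$ strictly between these two numbers and set $\alpha_L=1$. The second test is the mirror image, with $\alpha_H<\eta\int v_H\,dP_i$ and $\beta_H=1$.

All these requirements on an expert are strict inequalities for integrals of continuous functions. So each test's requirements are met by infinitely many experts. For test $m$, take $n$ of them, and let $S_m$ be their average of $v_m(x_i)$. The function $q_m(\theta)=\mathbb E[S_m\mid\theta]$ is nondecreasing, and by (1),

$$\mathbb E[(1-\theta)q_m]\le\alpha_m,\qquad\mathbb E[\theta(1-q_m)]\le\beta_m,\qquad\mathbb E[1-q_L]\ge\frac{\beta_L}\eta,\qquad\mathbb E[q_H]\ge\frac{\alpha_H}\eta. \tag{13}$$

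*Step 2: the rule.* For a vector $z=(z_m)$ in the unit cube, let

$$\phi(z)=\max_m\frac{z_m}{\alpha_m},\qquad\psi(z)=\max_m\frac{1-z_m}{\beta_m},\qquad G(z)=\frac{\sqrt{\phi(z)}}{\sqrt{\phi(z)}+\sqrt{\psi(z)}}.$$

The aggregator forecasts $G(S)$. The denominator never vanishes, so $G$ is uniformly continuous. It does not depend on $n$, and $\operatorname{Var}(S_m\mid\theta)\le1/(4n)$. Hence, as $n\to\infty$,

$$\mathbb E(G(S)-\theta)^2\le\mathbb E\big(G(q(\theta))-\theta\big)^2+o(1),$$

uniformly over environments. It remains to bound the right side state by state.

*Step 3: the extreme states.* By monotonicity and (13), $(1-\mu)q_m(0)\le\alpha_m$ for all $m$, and $1-q_L(0)\ge\beta_L/\eta$. So at $q(0)$ we have $\phi\le1/(1-\mu)$ and $\psi\ge1/\eta$. This gives $G^2\le\eta/(1-\mu)$. State $0$ has probability at most $1-\mu$, so it contributes at most $\eta$. Symmetrically, state $1$ contributes at most $\eta$.

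*Step 4: the interior state.* Let it have value $y$ and probability $\lambda$, and evaluate $\phi,\psi,G$ at $q(y)$. By (13), $\lambda(1-y)\phi\le1$ and $\lambda y\psi\le1$. If $y\ge G$, then $y-G\le y(1-G)$, and so

$$\lambda(y-G)^2\le\lambda y(1-G)^2=\frac{\lambda y\psi}{(\sqrt\phi+\sqrt\psi)^2}\le\frac1{(\sqrt\phi+\sqrt\psi)^2}.$$

The case $y\le G$ is symmetric and gives the same bound.

Put $\tau=\phi/(\phi+\psi)$. For every $m$ we have $\phi\alpha_m+\psi\beta_m\ge q_m+(1-q_m)=1$. So (12) gives $1/(\phi+\psi)\le B(\tau)+\eta$. Therefore

$$\frac1{(\sqrt\phi+\sqrt\psi)^2}\le\frac{B(\tau)+\eta}{(\sqrt\tau+\sqrt{1-\tau})^2}\le V_3+\eta .$$

Altogether, $\limsup_NR_{3,N}\le V_3+3\eta$. Let $\eta\to0$. ∎

When beliefs are bounded, three states can be as harmful as arbitrarily many.

**Proposition 4.3.** For every crowd with $\underline x>0$ and $\overline x<1$,

$$\liminf_NR_{3,N}(\mathbf P)\ge\mu(1-\overline x).$$

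In particular, for reports uniform on $\{\frac12\pm\sigma\}$, the three-state limit equals $V=\frac14-\frac\sigma2$.

*Proof.* Fix $\gamma\in(0,1)$ and put $\lambda=\gamma\mu(1-\overline x)/\overline x$. For small $0<e<e'$ and small $w>0$, define

$$\theta_1=we+(1-w)e',\qquad\theta_2=\theta_1+\frac{w(\mu-e)}{\lambda},\qquad\theta_3=1,$$

$$d_2(x)=\lambda\frac{x-e}{\mu-e},\qquad d_3(x)=\frac{(1-w)(x-e')}{1-\theta_1},\qquad d_1=1-d_2-d_3 .$$

As $e,e',w\to0$, the sum $d_2+d_3$ tends uniformly to $x(1+\lambda/\mu)$, which is below $1$ on $[\underline x,\overline x]$. So all three functions are positive there when the parameters are small. They are affine, so their integrals against $P_i$ depend only on $\mu$. They also satisfy $\sum_jd_j=1$ and $\sum_j\theta_jd_j=x$.

As in Step 1 of Lemma 3.6, they define an environment with marginals $\mathbf P$. Both $d_2/d_1$ and $d_3/d_2$ are strictly increasing. So the environment is MLR, and the benchmark learns the state as in Step 3 of that lemma.

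Choose small $e_0<\dots<e_K$, and mix uniformly over the $K$ environments with $(e,e')=(e_{j-1},e_j)$. The top state of environment $j$ and the middle state of environment $j+1$ both give report distributions proportional to $(x-e_j)\,dP_i$. As the parameters shrink, the values of these states tend to $1$ and $0$, and their probabilities tend to $\mu$ and $\lambda$. By (5) and Lemma 2.2,

$$\liminf_NR_{3,N}\ge\frac{1-1/K}{1/\mu+1/\lambda}.$$

Let $K\to\infty$ and $\gamma\to1$. ∎

## 5 Knowing the Joint Prediction Distribution

Marginals can be learned from separate track records. If the experts have answered the same past questions, the aggregator may also know how their reports move together. This gives a guarantee that does not deteriorate for weak experts.

In this section the signals are identically distributed given $\theta$ and satisfy MLR. The state space is arbitrary, and the aggregator knows the distribution $J$ of the sequence $(x_1,x_2,\dots)$. With only the marginals, the worst case for such experts is $1/4$, because the construction in Theorem 3.5 treats equal marginals identically.

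**Theorem 5.1.** For every $J$ and $N$, there is a rule with regret at most $\mu(1-\mu)/4$ in all such environments with report distribution $J$.

Conversely, for every $\mu\in(0,1)$ and $\delta>0$, there is a $J$ with base rate $\mu$ for which every rule has worst-case regret at least $\mu(1-\mu)/4-\delta$ once $N$ is large.

*Proof.* **Upper bound.** As in Lemma 3.3, write $\theta$ as a nondecreasing function of a uniform variable $U$, with the signals independent of $U$ given $\theta$. Let $I=\mathbf 1\{U>1-\mu\}$. The rule is

$$f=\frac{\mu+\mathbb E[I\mid x_1,\dots,x_N]}2 .$$

We first check that $J$ determines $f$. The limiting average report $z=\mathbb E[x_1\mid\theta]$ is a nondecreasing function of $U$. So the distribution of $z$ determines the function $\mathbb E[I\mid z]$. Stochastically ordered distributions with equal means coincide, so states with the same $z$ have the same report distribution. Hence the reports are independent of $U$ given $z$, and

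$$\mathbb E[I\mid x_1,\dots,x_N]=\mathbb E\big[\mathbb E[I\mid z]\mid x_1,\dots,x_N\big].$$

The right side depends only on $J$.

Under MLR, the posteriors about $\theta$ induced by different signals are stochastically ordered. Signals with the same report therefore induce the same posterior. By conditional independence, $Y_N=\mathbb E[\theta\mid x_1,\dots,x_N]$. Lemma 2.2 and Jensen's inequality now give

$$L_N(f\mid\pi)\le\mathbb E\Big(\theta-\frac{\mu+I}2\Big)^2=\frac{\mathbb E(I-\mu)^2}4+\mathbb E[(\theta-\mu)(\theta-I)].$$

The first term is $\mu(1-\mu)/4$. The second equals $\mathbb E[\theta(\theta-I)]$, which is nonpositive by (2).

**Lower bound.** Fix $p\in(0,\frac12)$. Let $\xi$ and $C$ be independent Bernoulli variables with means $\mu$ and $p$. Given them, the signals are independent Bernoulli variables with mean $\xi$ if $C=1$, and with mean $\mu+p^2(\xi-\mu)$ if $C=0$. Define

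$$\theta=\mu+r_C(\xi-\mu),\qquad r_0\in\{p,1-p\},\qquad r_1=1-p(1-p)r_0 .$$

For either choice of $r_0$ we have $0<r_0<r_1<1$. So there are four states, and the signal mean increases strictly with the state. The environment is MLR, and Lemma 2.3 applies.

In both environments,

$$\operatorname{Cov}(\theta,s_i)=\mu(1-\mu)\big(pr_1+(1-p)p^2r_0\big)=p\,\mu(1-\mu).$$

Since $s_i$ is binary with mean $\mu$, the report is $x_i=\mu+p(s_i-\mu)$ in both. Thus they share the same $J$.

Let $\theta,\theta'$ and $Y_N,Y_N'$ be the states and benchmarks of the two environments on this common probability space. By Lemma 2.2, the average of any rule's two regrets is at least $\frac14\mathbb E(Y_N-Y_N')^2$. As $N\to\infty$, this tends to

$$\tfrac14\,\mathbb E(\theta-\theta')^2\ge\tfrac14(1-p)(1-2p)^2\mu(1-\mu).$$

Taking $p$ small completes the proof. ∎

## References

Arieli, I., Babichenko, Y., and Smorodinsky, R. (2018). Robust forecast aggregation. *Proceedings of the National Academy of Sciences* 115(52).

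Arieli, I., Babichenko, Y., Talgam-Cohen, I., and Zabarnyi, K. (2025). A random dictator is all you need. *American Economic Journal: Microeconomics* 17(1).

Chen, Z., Peng, C., and Tang, W. (2026). Prior-agnostic robust forecast aggregation. arXiv:2604.24517.

de Oliveira, H., Ishii, Y., and Lin, X. (2026). Robust aggregation of correlated information. arXiv:2106.00088.

Guo, X., Li, Y., and Mu, Y. (2026). Robust aggregation of calibrated forecasts. arXiv:2606.31020.

Guo, Y., Hartline, J., Huang, Z., Kong, Y., Shah, A., and Yu, F.-Y. (2025). Algorithmic robust forecast aggregation. *ACM Conference on Economics and Computation*.

Holland, P., and Rosenbaum, P. (1986). Conditional association and unidimensionality in monotone latent variable models. *Annals of Statistics* 14(4).

Milgrom, P. (1981). Good news and bad news: Representation theorems and applications. *Bell Journal of Economics* 12(2).

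Neyman, E., and Roughgarden, T. (2022). Are you smarter than a random expert? The robust aggregation of substitutable signals. *ACM Conference on Economics and Computation*.

Prelec, D., Seung, H. S., and McCoy, J. (2017). A solution to the single-question crowd wisdom problem. *Nature* 541.

Schervish, M. (1989). A general method for comparing probability assessors. *Annals of Statistics* 17(4).

Smith, L., and Sørensen, P. (2000). Pathological outcomes of observational learning. *Econometrica* 68(2).

## A Proofs Omitted from Section 2

*Proof of Lemma 2.2.* The benchmark $Y_N$ is the conditional expectation of both $\theta$ and $\omega$ given $s_1,\dots,s_N$, and $f$ is a function of these signals. So for $Z\in\{\theta,\omega\}$,

$$\mathbb E(f-Z)^2=\mathbb E(f-Y_N)^2+\mathbb E(Y_N-Z)^2 .$$

Both identities follow. ∎

*Proof of Lemma 2.3.* Fix adjacent states $y<y'$. For some $\delta>0$, infinitely many experts have a gap of at least $\delta$ between their two conditional mean reports. Take $n$ of them. By Chebyshev's inequality, their average report is at distance less than $\delta/2$ from its conditional mean, except with probability at most $1/(n\delta^2)$.

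That conditional mean is nondecreasing in the state. Comparing the average with the midpoint of its conditional means at $y$ and $y'$ therefore decides whether $\theta\ge y'$, with error probability tending to zero. Doing this for every adjacent pair identifies $\theta$ with probability tending to one. Since $Y_N$ minimizes mean squared error among functions of the first $N$ signals, $\mathbb E(Y_N-\theta)^2\to0$. ∎
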